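# Learning Mistyped Words with Local Privacy: Tight Tradeoffs Between Rounds and Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private systems discover new words by relying on many users holding exactly the same string. We determine what discovery costs when every user's copy has independent typos. Consider $k$ words of length $L$, with a constant fraction of characters erased or substituted. For every fixed $r$, the number of users that is necessary and sufficient to discover the popular words in $r$ rounds is
$$\left(L\cdot k^{(\log L)^{1/r}}\right)^{\Theta(1)}.$$
Polynomially many users suffice without typos, and also without privacy. With both, and $k=L$, no constant number of rounds brings the cost down to a polynomial. The number of rounds needed for that is $\log\log L$, up to a $\log\log\log L$ factor. For erasures we also give matching bounds, for every fixed $r$, when the vocabulary is unbounded. In that case one round takes $2^{\Theta(\sqrt{L\log L})}$ users.

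## 1 Introduction

A keyboard improves by learning from the people who type on it. Which words are spreading? Which belong in the next lexicon? Apple's Differential Privacy Team [1] answers such questions with one locally private report per event. Its Sequence Fragment Puzzle tags each fragment of a string with a hash of the whole string, and the server joins fragments that carry the same tag.

This works when users hold identical strings. Real text has errors, and mistyped words appear among the findings of [1]. For long strings with a constant error rate, two users almost never hold the same copy. Is there a better puzzle piece that tolerates typos? If there is not, does it help to send what has been learned back to the devices and ask again, as a system that updates its lexicons can do?

We answer both questions. Recovering strings from independently corrupted copies is the classical *population recovery* problem [13, 21], and we consider its two standard versions. In the first, the vocabulary is unknown but has at most $k$ words. In the second, it may have an arbitrarily long tail.

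We prove the following, with the typo rate and the privacy parameter fixed.

1. For $k$ words and any fixed number $r$ of rounds, the optimal number $n$ of users satisfies $\log n=\Theta(\log L+\log k\cdot(\log L)^{1/r})$. This holds for erasures and for substitutions.
2. For $k=L$, polynomially many users suffice with $\lceil\log\log L\rceil$ rounds. Any protocol with polynomially many users needs $(1-o(1))\log\log L/\log\log\log L$ rounds.
3. For an unbounded vocabulary with erasures, estimating all frequencies within $1/L$ takes $2^{\Theta(\sqrt{L\log L})}$ users in one round. For fixed $r\ge2$ it takes $L^{\Theta((\log L/\log\log L)^{1/(r-1)})}$ users.

In our algorithms each user sends one privatized bit, once. Our lower bounds allow every user to send long messages in every round.

## 2 Related Work

Without typos, one round and $\mathrm{poly}(k,L)$ users suffice to find the popular words [3, 6]. Locally private clustering [18, 7] tolerates perturbed inputs, but it returns approximate centers and does not separate words that are much closer to each other than to their copies.

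Population recovery was introduced in [13, 21]. Without privacy it has polynomial algorithms for erasures with any vocabulary [17], and for substitutions with $k$ words [12]. For substitutions with an unbounded vocabulary it already needs superpolynomially many samples [11, 19], so we omit that case. We know of no earlier bounds on the rounds that the problem needs under local privacy.

Interaction is known to help in the local model. Masked parity separates one round from two [16], and natural learning problems separate one round from many [10, 9]. Pointer chasing, a problem designed for the purpose, separates each number of sequential rounds from the next [15]. For hypothesis selection, extra rounds save polynomial factors [14]. To our knowledge, ours is the first tight tradeoff for a classical statistical problem in which every additional round saves a superpolynomial factor.

Several ingredients are borrowed. Chen and Moitra [8] grow a basis of monomials to learn mixtures of subcubes, and barycentric spanners are from [2]. Lemma A.3 is a form of the partial identifiers of Wigderson and Yehudayoff [21]. The duality in Lemma B.2 follows [17, 19]. Hiding a function behind a random mask and a random set of positions is the idea of [16, 20]. The new steps are multiplying the degree of the basis in each round without accumulating error, shrinking a lexicon by on-device correction, and a nested construction that defeats one round per level.

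## 3 Background and System Overview

A *word* is a string $x\in\{-1,1\}^L$. For $S\subseteq[L]$ we write $x^S=\prod_{i\in S}x_i$. Logarithms are base 2. For a polynomial $q$, the norm $\|q\|_1$ is the sum of the absolute values of its coefficients.

### 3.1 Differential Privacy

**Definition 3.1 (Private protocol).** In each round, the server sends every user a request that may depend on earlier rounds. The users reply simultaneously, using their data and private coins. Replies lie in countable sets. The protocol is *$\epsilon$-local differentially private* if, for every user and sequence of requests, changing that user's data changes the probability of any sequence of their replies by a factor of at most $e^\epsilon$.

The system of [1] has one round. It also discards identifiers and permutes the records. These steps are post-processing, so our lower bounds cover them.

### 3.2 Typos and Learning Tasks

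Each user independently draws a word $x$ from a *population* $P$, and holds only a corrupted *copy* $y$. Fix a typo rate $\eta\in(0,1)$ and let $\mu=1-\eta$. Each character is hit independently with probability $\eta$. An *erasure* replaces it by $0$, and a *substitution* replaces it by a uniformly random sign. In both models,
$$\mathbb E[y^S\mid x]=\mu^{|S|}x^S.\tag{1}$$

Each task must be solved with probability at least $2/3$ for every allowed population.

**Definition 3.2 (Discovery).** Let $64\le k\le 2^{\sqrt L}$. The population is supported on at most $k$ words, and $x$ is *popular* if $P(x)\ge1/k$. The server must list at most $k^2$ strings, including all popular words.

A lower popularity threshold is handled by increasing $k$.

**Definition 3.3 (Histogram).** The population is arbitrary and the typos are erasures. The server must output $\tilde f$ with $|\tilde f(x)-P(x)|\le1/L$ for all $x$. Here $x$ is *popular* if $P(x)\ge1/L$.

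Implied constants may depend on $\eta$ throughout.

## 4 Algorithms

### 4.1 Private Fragment Basis Growth

Think of a monomial $x^S$ as a fragment of the word. Fragments of size $O(\log k)$ suffice to list the popular words, but there are $L^{O(\log k)}$ of them. On a vocabulary of $k$ words, however, they span a space of dimension at most $k$. If we know a basis for the fragments of size $t$, then products of $a$ basis elements span the fragments of size $at$. There are only about $k^a$ such products. Fragment Basis Growth (FBG) uses this to multiply $t$ by $a$ in each round.

#### 4.1.1 Client-Side Algorithm

Let $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)$.

**Algorithm 1** Client-Side Report

*Require:* copy $y$; a requested function $v$, possibly randomized, with values in $[-1,1]$.

1. Return $+1$ with probability $(1+v(y)/c_\epsilon)/2$, and $-1$ otherwise.

**Theorem 4.1 (Privacy guarantee).** *A protocol in which each user runs Algorithm 1 at most once, and sends nothing else, is $\epsilon$-local differentially private.*

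*Proof.* For every $y$, each reply has probability between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$. □

To *measure* $v$, the server averages the replies of a fresh group of users and multiplies by $c_\epsilon$. By Hoeffding's inequality, $O(c_\epsilon^2\gamma^{-2}\log(1/\xi))$ users give $\mathbb E\,v(y)$ within $\gamma$, with probability $1-\xi$.

#### 4.1.2 Server-Side Algorithm

We identify polynomials with their coefficient vectors, using $x^Ux^W=x^{U\triangle W}$. Any finite subset of $\mathbb R^k$ contains a *spanner*: at most $k$ vectors that express all the others with coefficients in $[-2,2]$. A spanner can be found in polynomial time [2].

Changing basis multiplies errors by about $k$. To offset this we apply the Newton–Schulz map $\varphi(u)=(3u-u^3)/2$, which squares the error of an approximation to $\pm1$.

**Algorithm 2** Server-Side FBG

*Require:* $k,L,r$. Set $T=\lfloor2\log k\rfloor$, $\delta=k^{-4}$, $a=\lceil(\log L)^{1/r}\rceil$, $\Lambda=(2k)^{3a}$ and $t=\lceil T/a^{r-1}\rceil$.

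1. Let $\Pi$ be the family of all sets of size at most $t$, and let $q_S=x^S$ for $S\in\Pi$.
2. In one round, use (1) to estimate the symmetric matrix $M_{U,W}=\mathbb E_P[x^{U\triangle W}]$, for $U,W\in\Pi$, with entrywise error at most $\delta^2/(72k^3\Lambda^2|\Pi|)$.
3. Keep the positive eigenvalues among the $k$ largest of the estimate, and set the others to zero. Write the result as $G^\top G$, where $G$ has $k$ rows.
4. Find a spanner $\{Gq_B:B\in\mathcal B\}$ of $\{Gq_S:|S|\le t\}$. Write $Gq_S=\sum_Bc_{S,B}\,Gq_B$, and set $p_S=\sum_Bc_{S,B}\,x^B$.
5. If $t=T$, go to step 7. Otherwise let $t'=\min(T,at)$. Split each $S$ with $|S|\le t'$ into at most $a$ nonempty parts $S_i$ of size at most $t$, and set $q_S=\prod_i\varphi(p_{S_i})$.
6. Let $\Pi$ consist of the symmetric differences of at most $3a$ members of $\mathcal B$. Set $t\leftarrow t'$ and go to step 2.
7. Call $w\in\{-1,1\}^i$ *viable* if some $v\in\mathbb R^{\mathcal B}$ satisfies $|w^S-\sum_Bc_{S,B}v_B|\le\delta$ for all $S\subseteq[i]$ with $|S|\le T$. Extend viable prefixes one character at a time, and return those of length $L$.

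The proof of the following theorem is in Appendix A.

**Theorem 4.2 (Utility guarantee).** *There is a constant $C$, depending only on $\eta$, such that for every $r\ge1$, FBG solves Discovery in either typo model with at most $r$ rounds and*
$$n\le c_\epsilon^2\left(L\cdot k^{(\log L)^{1/r}}\right)^C$$
*users. Its list has $O(k\log k)$ entries. The server runs in time polynomial in $n$ and $L^{\log k}$.*

### 4.2 Private Lexicon Refinement

With a long tail, $M$ no longer has small rank. Lexicon Refinement (LR) instead maintains a lexicon $\mathcal Z$ that contains all popular words. A device can use it to reduce its errors to about $\log|\mathcal Z|$ positions. With fewer errors, the server can build a much smaller lexicon, and the process repeats.

#### 4.2.1 Client-Side Algorithm

**Algorithm 3** Client-Side Correction

*Require:* copy $y$ with erasures; lexicon $\mathcal Z$.

1. Put each visible position into a set $A$ independently with probability $1/2$.
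2. Let $w$ be the first word of $\mathcal Z$ that agrees with $y$ on $A$. If there is none, *abstain*, and use $0$ in place of every $u^S$ below.
3. For visible $i\notin A$, set $u_i=w_i+(y_i-w_i)(2-\mu)/\mu$. For all other $i$, set $u_i=w_i$.
4. Run Algorithm 1 on the requested function of the monomials $u^S$.

Only the final bit leaves the device, so Theorem 4.1 applies.

#### 4.2.2 Server-Side Algorithm

**Algorithm 4** Server-Side LR

1. Set $\mathcal Z=\{-1,1\}^L$.
2. In each of $r-1$ *pruning rounds*, measure moments of short signatures of the corrected copies. Discard the words that these moments rule out (Lemma B.3).
3. In a final *counting round*, estimate $P(x)$ for all $x\in\mathcal Z$ (Lemma B.2). Output $0$ for all other words.

Appendix B specifies both kinds of round and proves the following.

**Theorem 4.3 (Utility guarantee).** *Fix $\epsilon$ and $r$. LR solves Histogram with $2^{O(\sqrt{L\log L})}$ users if $r=1$, and with $L^{O((\log L/\log\log L)^{1/(r-1)})}$ users if $r\ge2$.*

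## 5 Balancing Users, Privacy, and Rounds

Neither more bandwidth nor more server computation improves these tradeoffs. The next two theorems place no limit on either resource. We prove them in Appendix C.

**Theorem 5.1 (Lower bound for Discovery).** *In either typo model, every $\epsilon$-local differentially private protocol for Discovery has $n\ge L/(4\epsilon)$. Further, there is a constant $c>0$, depending only on $\eta$, such that an $r$-round protocol with $(\log L)^{1/r}\ge1/c$ has*
$$n\ge\frac{e^{-\epsilon}}{2r}\,k^{\,c(\log L)^{1/r}/r}.$$

**Theorem 5.2 (Lower bound for Histogram).** *Fix $\epsilon$ and $r$. Histogram needs $2^{\Omega(\sqrt{L\log L})}$ users if $r=1$, and $L^{\Omega((\log L/\log\log L)^{1/(r-1)})}$ users if $r\ge2$.*

For $k=L$ and fixed $r$, Theorem 5.1 remains superpolynomial even when $\epsilon=O(\log L)$.

The hard vocabularies vary on nested sets of positions $S_1\supset\dots\supset S_r$. In round $j$, the words look uniformly random on $S_j$ to any server that does not already know $S_j$. Each round therefore uncovers at most one level.

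## 6 Results

Combining Sections 4 and 5 gives the optimal tradeoffs.

**Theorem 6.1.** *Fix $\eta$, $\epsilon$ and $r$, and let $L\to\infty$. The least number $n$ of users for Discovery satisfies*
$$\log n=\Theta\left(\log L+\log k\cdot(\log L)^{1/r}\right).$$
*The least numbers of users for Discovery with $k=L$, and for Histogram, are as follows.*

| Rounds | Discovery, $k=L$ | Histogram |
|---|---|---|
| $1$ | $L^{\Theta(\log L)}$ | $2^{\Theta(\sqrt{L\log L})}$ |
| $2$ | $L^{\Theta(\sqrt{\log L})}$ | $L^{\Theta(\log L/\log\log L)}$ |
| $r\ge2$ | $L^{\Theta((\log L)^{1/r})}$ | $L^{\Theta((\log L/\log\log L)^{1/(r-1)})}$ |

**Corollary 6.2.** *Fix $\eta$ and $\epsilon$, and let $k=L$. Discovery with $\mathrm{poly}(L)$ users is possible in $\lceil\log\log L\rceil$ rounds, and requires $(1-o(1))\log\log L/\log\log\log L$ rounds.*

*Proof.* If $r\ge\log\log L$, then $(\log L)^{1/r}\le2$, and Theorem 4.2 applies. If $r<\log\log L$ and $n=\mathrm{poly}(L)$, then Theorem 5.1 forces $(\log L)^{1/r}=O(r)$. This means $\log\log L\le r\log r+O(r)$. □

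## 7 Conclusion

When typos occur at a constant rate, no puzzle piece makes one-round discovery possible with polynomially many users. Feedback from the server to the devices is necessary, and we have determined what each fixed number of rounds achieves, up to constants in the exponent.

Three questions remain open. Corollary 6.2 leaves a $\log\log\log L$ gap. Our servers use quasi-polynomial time for FBG and exponential time for LR, whose lexicons can also be very large, and we do not know whether this can be avoided. Finally, we do not treat insertions and deletions.

## References

[1] Apple Differential Privacy Team. Learning with Privacy at Scale. 2017.

[2] B. Awerbuch and R. Kleinberg. Online Linear Optimization and Adaptive Routing. *JCSS*, 2008.

[3] R. Bassily and A. Smith. Local, Private, Efficient Protocols for Succinct Histograms. In *STOC*, 2015.

[4] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-Type Problems on [0,1]. *Proc. London Math. Soc.*, 1999.

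[5] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for Small-Error and Zero-Error Quantum Algorithms. In *FOCS*, 1999.

[6] M. Bun, J. Nelson, and U. Stemmer. Heavy Hitters and the Structure of Local Privacy. arXiv:1711.04740.

[7] A. Chaturvedi, M. Jones, and H. L. Nguyen. Locally Private k-Means Clustering with Constant Multiplicative Approximation and Near-Optimal Additive Error. arXiv:2105.15007.

[8] S. Chen and A. Moitra. Beyond the Low-Degree Algorithm: Mixtures of Subcubes and Their Applications. In *STOC*, 2019.

[9] Y. Dagan and V. Feldman. Interaction Is Necessary for Distributed Learning with Privacy or Communication Constraints. In *STOC*, 2020.

[10] A. Daniely and V. Feldman. Locally Private Learning without Interaction Requires Separation. In *NeurIPS*, 2019.

[11] A. De, R. O'Donnell, and R. Servedio. Sharp Bounds for Population Recovery. arXiv:1703.01474.

[12] A. De, M. Saks, and S. Tang. Noisy Population Recovery in Polynomial Time. In *FOCS*, 2016.

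[13] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction Access. In *ITCS*, 2012.

[14] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally Private Hypothesis Selection. In *COLT*, 2020.

[15] M. Joseph, J. Mao, and A. Roth. Exponential Separations in Local Differential Privacy. arXiv:1907.00813.

[16] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What Can We Learn Privately? *SIAM J. Comput.*, 2011.

[17] A. Moitra and M. Saks. A Polynomial Time Algorithm for Lossy Population Recovery. In *FOCS*, 2013.

[18] K. Nissim and U. Stemmer. Clustering Algorithms for the Centralized and Local Models. arXiv:1707.04766.

[19] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample Complexity of Population Recovery. arXiv:1702.05574.

[20] A. Sherstov. The Pattern Matrix Method. *SIAM J. Comput.*, 2011.

[21] A. Wigderson and A. Yehudayoff. Population Recovery and Partial Identification. In *FOCS*, 2012.

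## A Proof of Utility Guarantee for FBG

Assume for now that every estimate in step 2 has the stated accuracy. We maintain two conditions, for all $|S|\le t$ and all popular $x$:

- **(Q)** $q_S$ is supported on $\Pi$, $\|q_S\|_1\le\Lambda$, and $|q_S(x)-x^S|\le\delta/(6k)$.
- **(P)** $|p_S(x)-x^S|\le\delta$.

Condition (Q) holds after step 1.

**Lemma A.1.** *If (Q) holds before step 2, then (P) holds after step 4.*

*Proof.* Let $\gamma=\delta^2/(72k^3\Lambda^2)$. The estimate is within $\gamma$ of $M$ in operator norm. The matrix $M$ is positive semidefinite and has rank at most $k$. By Weyl's inequality, every eigenvalue discarded in step 3 has absolute value at most $\gamma$. Hence $\|M-G^\top G\|\le2\gamma$.

Let $g=q_S-\sum_Bc_{S,B}\,q_B$. Then $Gg=0$ and $\|g\|_2\le\|g\|_1\le3k\Lambda$. For popular $x$,
$$g(x)^2\le k\,\mathbb E_P[g^2]=k\,g^\top Mg\le k\cdot2\gamma\cdot9k^2\Lambda^2=\delta^2/4.$$
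Replacing $q_S(x)$ by $x^S$ and each $q_B(x)$ by $x^B$ changes $g(x)$ by at most $(2k+1)\delta/(6k)\le\delta/2$. □

**Lemma A.2.** *If (P) holds before step 5, then (Q) holds after step 6.*

*Proof.* Each $\varphi(p_{S_i})$ is a combination of products of at most three basis monomials, and has norm at most $(2k)^3$. This gives the support and norm conditions.

The map $\varphi$ is odd, and $\varphi(1+u)=1-\frac32u^2-\frac12u^3$. So $|\varphi(p_{S_i}(x))-x^{S_i}|\le2\delta^2$ for popular $x$. There are at most $|S|\le T$ factors, and therefore
$$|q_S(x)-x^S|\le(1+2\delta^2)^T-1\le4T\delta^2\le\delta/(6k).\qquad\square$$

**Lemma A.3.** *Any $N$ distinct binary strings of equal length contain a subfamily of size at least $N/(1+\lfloor\log N\rfloor)$ with the following property. Each member $w$ has a set $I_w$ of at most $\log N$ positions on which no other member equals $w$.*

*Proof.* Let $N(w,I)$ count the strings that equal $w$ on $I$. Call $I$ *feasible* for $w$ if $N(w,I)\le N2^{-|I|}$. The empty set is feasible, and every feasible set has size at most $\log N$. Let $I_w$ be a feasible set that minimizes $N(w,I)$, and let $N_w$ be the minimum.

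Suppose $w'$ equals $w$ on $I_w$ but differs from it at position $i$. By minimality, more than half of the $N_w$ strings agree with $w$ at $i$. So $I_w\cup\{i\}$ is feasible for $w'$, and $N_{w'}<N_w/2$. We can therefore take the largest subfamily on which $\lfloor\log N_w\rfloor$ is constant. □

*Proof of Theorem 4.2.* Since $a^{r-1}\lceil T/a^{r-1}\rceil\ge T$ and $a\ge2$, the algorithm reaches $t=T$ within $\min(r,T)$ rounds. By Lemmas A.1 and A.2, (P) holds then. Every prefix of a popular word $x$ is thus viable, with $v_B=x^B$.

Suppose there were $N=2k(T+1)$ viable strings of one length. Since $N\le k^2$, Lemma A.3 gives $2k$ of them, with $|I_w|\le T$, for which the matrix
$$\Big(2^{-|I_w|}\sum_{S\subseteq I_w}w^S\,(w')^S\Big)_{w,w'}$$
is the identity. Replace $(w')^S$ by $\sum_Bc_{S,B}v'_B$, where $v'$ witnesses that $w'$ is viable. Each entry changes by at most $\delta<1/(2k)$, so the new matrix is invertible. But it factors through $\mathbb R^{\mathcal B}$, so its rank is at most $k$, a contradiction.

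Hence fewer than $2k(T+1)$ strings of each length are viable. Testing viability is a linear program of size $L^{O(T)}$. This gives the list size and the running time.

It remains to count users. Since $a^r\ge\log L$, the first value of $t$ satisfies $t\log L\le\log L+aT$. In later rounds, $|\Pi|\le(k+1)^{3a}$. So $|\Pi|\le(Lk^a)^{O(1)}$ in every round. Every measured monomial has degree at most $6aT$, so undoing the factor in (1) multiplies errors by $k^{O(a)}$. By a union bound, $c_\epsilon^2(Lk^a)^{O(1)}$ users make all estimates accurate with probability $2/3$. Finally, $a\le2(\log L)^{1/r}$. □

## B Proof of Utility Guarantee for LR

Let $\ell=\log L$ and $\beta=4/\mu$. Suppose $|\mathcal Z|\le2^h$ for an integer $h$ with $\ell\le h\le L$. For a user with word $x$ who does not abstain, let $D=\{i:w_i\ne x_i\}$. Both abstention and $D$ are determined by $(x,A)$.

**Lemma B.1.** *A user with $x\in\mathcal Z$ never abstains. Given $(x,A)$ without abstention, the $u_i$ are independent with means $x_i$. They equal $x_i$ outside $D$, and satisfy $|u_i|\le\beta$. Further, for every $x$,*
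$$\mathbb E\left[e^{\mu|D|/2}\,\mathbf 1\{\text{no abstention}\}\right]\le2^h.\tag{2}$$

*Proof.* A word agrees with its own copy on $A$, which gives the first claim. Given $A$, the other positions are visible independently with probability $\mu/(2-\mu)$. This gives the claims about $u$. A word at distance $d$ from $x$ agrees with it on $A$ with probability $(1-\mu/2)^d\le e^{-\mu d/2}$. Summing over $\mathcal Z$ gives (2). □

**Lemma B.2 (Counting round).** *One round with $2^{O(\sqrt{h\ell})}$ users estimates $P(z)$ within $1/L$ for all $z\in\mathcal Z$, with probability $1-1/L$.*

*Proof.* Let $\alpha=1/(3L)$, $\rho=\frac{\mu}{2\beta^2}\sqrt{\ell/h}$ and $I=[1-2\rho,1]$. We use the following theorem of [4]. There are absolute constants $c_1,c_2>0$ such that, if $f$ is analytic in the unit disc and $|f(\zeta)|\le1/(1-|\zeta|)$, then
$$\sup_{[1-s,1)}|f|\ge|f(0)|^{c_1/s}e^{-c_2/s}\qquad(0<s\le1).$$

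Apply it with $s=2\rho$ to polynomials with $\|f\|_1=1$ and $|f(0)|\ge\alpha$. By homogeneity, every real polynomial satisfies
$$|f(0)|\le\alpha\|f\|_1+\Gamma\max_I|f|,\qquad\text{where }\Gamma=2^{O(\ell/\rho)}=2^{O(\sqrt{h\ell})}.$$
By the Hahn–Banach theorem, $f\mapsto f(0)$ is a sum of two functionals, bounded by the two terms on the right. So there is a signed measure $\nu$ on $I$, of total variation $\|\nu\|\le\Gamma$, with
$$\Big|\int\lambda^d\,d\nu(\lambda)-\mathbf 1\{d=0\}\Big|\le\alpha\qquad(0\le d\le L).$$

For each user, the server draws $\lambda$ from $|\nu|/\|\nu\|$. It then draws a set $S$ that contains each position independently with probability $(1-\lambda)/2\le\rho$. Let $\sigma$ be the sign of $\nu$ at $\lambda$. We have $\mathbb E_S[x^Sz^S]=\lambda^{\mathrm{dist}(x,z)}$. By Lemma B.1, for every $z\in\mathcal Z$, the variable $\|\nu\|\,\sigma z^Su^S$ has mean within $\alpha$ of $P(z)$. By (2) and Jensen's inequality,
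$$\mathbb E[(u^S)^2]\le\mathbb E\left[e^{\rho\beta^2|D|}\mathbf 1\{\text{no abstention}\}\right]\le2^{\sqrt{h\ell}}.$$

Clipping $u^S$ to $[-K,K]$, with $K=\Gamma2^{\sqrt{h\ell}}/\alpha$, therefore changes the mean of that variable by at most $\alpha$. The user runs Algorithm 1 on the clipped value divided by $K$. The server estimates $P(z)$ by averaging the replies, each multiplied by $c_\epsilon K\|\nu\|\sigma z^S$. By Hoeffding's inequality and a union bound over $\mathcal Z$, $O(c_\epsilon^2K^2\Gamma^2h/\alpha^2)$ users make every sampling error at most $\alpha$. □

**Lemma B.3 (Pruning round).** *Suppose $\mathcal Z$ contains all popular words, and let $t\ge1$ be an integer. With probability $1-1/L$, one round with $(Lh^t)^{O(1)}$ users produces a lexicon $\mathcal Z'$ that contains all popular words and satisfies*
$$\log|\mathcal Z'|=O\left(t\,L^{O(1/t)}\log h\right).$$

*Proof.* Let $\tau=\lceil2(h+1)/\mu\rceil$. By (2), a user with $x\in\mathcal Z$ has $|D|\le\tau$ with probability at least $1/2$.

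Say that a partition of $[L]$ *splits* a set if each block contains at most one of its elements. A random partition into $\tau^2$ blocks splits a given set of size at most $\tau$ with probability at least $1/2$. So there are $Q=O(\tau\ell)$ such partitions for which every set of size at most $\tau$ is split by at least one.

For each block of each partition, choose $2h$ subsets whose monomials distinguish all distinct restrictions of $\mathcal Z$ to that block. Random subsets do this with positive probability, since there are fewer than $2^{2h}$ pairs. Each partition thus gives $B=2h\tau^2$ sets $W_1,\dots,W_B$. The *signature* $(x^{W_j})_{j\le B}$ is injective on $\mathcal Z$.

Let $\psi_j$ be $u^{W_j}$ clipped to $[-\beta,\beta]$. For each partition, the server measures all $B^{2t}$ moments of $\psi$ of order $2t$ within $\gamma=1/(8LQ)$. This takes $(Lh^t)^{O(1)}$ users. For every $J\subseteq[B]$ and $s\in\{-1,1\}^J$, it yields an estimate of
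$$\Phi(s)=\mathbb E\Big(\sum_{j\in J}s_j\psi_j\Big)^{2t}$$
within $\gamma|J|^{2t}$. A word of $\mathcal Z$ *passes* the partition if, for every nonempty $J$, the estimate at its signature restricted to $J$ is at least $2\gamma|J|^{2t}$. Let $\mathcal Z'$ consist of the words that pass some partition.

Let $x$ be popular. Some partition splits $D$ with probability at least $1/(2Q)$, given $x$. When it does, no clipping occurs, and $\mathbb E[\psi_j\mid x,A]=x^{W_j}$. By Jensen's inequality, $\Phi(s)\ge|J|^{2t}/(2LQ)=4\gamma|J|^{2t}$ at every restriction $s$ of the signature of $x$. Hence $x$ passes.

Now suppose that the signatures passing one partition take all $2^m$ values on a set $J$ of size $m\ge1$. Then $\Phi(s)\ge\gamma m^{2t}$ for every $s\in\{-1,1\}^J$. By Khintchine's inequality, the average of $\Phi(s)$ is at most $(2t\beta^2m)^t$. So $m\le m_*=2t\beta^2\gamma^{-1/t}$. The Sauer–Shelah lemma gives $|\mathcal Z'|\le Q(B+1)^{m_*}$. Since $B,Q\le h^{O(1)}$ and $1/\gamma\le L^{O(1)}$, the bound follows. □

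*Proof of Theorem 4.3.* For $r=1$, apply Lemma B.2 with $h=L$.

For $r\ge2$, let $a=a_0(\ell/\log\ell)^{1/(r-1)}$, where $a_0$ is a large constant. Start from $h_0=L$, and run pruning round $j$ with $t=\lceil a\ell/\log h_{j-1}\rceil$. It uses $L^{O(a)}$ users. By Lemma B.3, there is a constant $C$ such that we may take
$$\log h_j\le\log(Ca\ell)+(C/a)\log h_{j-1}.$$
Since $\log(Ca\ell)=O(a)$, iterating gives
$$\log h_{r-1}\le\log(a\ell)+O(1)+(C/a_0)^{r-1}\log\ell.$$
For large $a_0$ and $L$, the last term is at most $(\log\ell)/r\le\log a$. Thus $h_{r-1}=O(a^2\ell)$, and the counting round uses $2^{O(a\ell)}=L^{O(a)}$ users. Words outside the final lexicon have probability below $1/L$, so the estimate $0$ is accurate for them. The total failure probability is at most $r/L$. □

## C Proofs of the Lower Bounds

A device can turn erasures into substitutions by filling in random signs, so we treat only erasures. We identify words with vectors in $\mathbb F_2^L$, and write $\mathbb F_2^S$ for the vectors supported on $S$. The population will be random, so we may fix the server's coins.

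Fix a number $s\le r$ of levels, sizes $L\ge m_0\ge\dots\ge m_s$, and integers $1\le t_j\le m_j$ for $1\le j\le s$. Choose the following.

- Let $S_0=[m_0]$, and let $S_j$ be a uniformly random subset of $S_{j-1}$ of size $m_j$.
- Let $C_j\subseteq\mathbb F_2^{S_j}$ be a fixed linear code of length $m_j$, placed on $S_j$, whose dual has no nonzero word of weight below $t_j$. By the Gilbert–Varshamov argument, we can take $|C_j|\le2\sum_{i<t_j}\binom{m_j}{i}\le(6m_j/t_j)^{t_j}$.
- Let $z\in\mathbb F_2^L$ be uniform and independent of these choices.

Let $V_j=C_1+\dots+C_j$, with $V_0=\{0\}$. Let $\mathcal F_j$ consist of $S_1,\dots,S_j$ and the characters of $z$ outside $S_j$. For a function $g$ of a copy, $g(P)$ denotes its mean under the population $P$. For a distribution $R$ on words, let $\hat R(W)=\mathbb E_R[x^W]$.

In the next two lemmas, fix $j$ and a value of $\mathcal F_j$. Let $R,R'$ be distributions on $\mathbb F_2^{S_j}$. They may be random, but are independent of $z$ given $\mathcal F_j$. Let $P$ and $P'$ be the laws of $z+v+w$, where $v$ is uniform on $V_j$ and $w$ is drawn independently from $R$ or $R'$ respectively. Define
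$$\chi=\max_{W\subseteq S_j}\ \mu^{|W|}\,\mathbb E\big(\hat R(W)-\hat R'(W)\big)^2.$$

**Lemma C.1.** *Every fixed $g$ with values in $[0,1]$ satisfies $\mathbb E(g(P)-g(P'))^2\le\chi$.*

*Proof.* Let $z'$ be $z$ with its characters in $S_j$ set to zero. For $w\in\mathbb F_2^{S_j}$, let $F(w)$ be the mean of $g$ on a copy of $z'+v+w$, averaged over $v$ and the erasures. Then $F=\mathbb E_AF_A$, where $A$ is the set of visible positions in $S_j$. Each $F_A$ takes values in $[0,1]$ and depends only on the positions in $A$.

The Fourier coefficient $\hat F_A(W)$ vanishes unless $W\subseteq A$, which has probability $\mu^{|W|}$. By the Cauchy–Schwarz inequality, $\hat F(W)^2\le\mu^{|W|}\mathbb E_A\hat F_A(W)^2$. Parseval's identity then gives $\sum_W\mu^{-|W|}\hat F(W)^2\le1$.

Now $g(P)-g(P')=\sum_W\hat F(W)\,z^W(\hat R(W)-\hat R'(W))$. Since $z$ is uniform on $S_j$, the mean square of this sum is $\sum_W\hat F(W)^2\,\mathbb E(\hat R(W)-\hat R'(W))^2\le\chi$. □

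**Lemma C.2.** *Fix any possible transcript of some initial rounds. Consider the conditional laws of the next round's replies under $P$ and under $P'$. Their total variation distance, averaged over $z,R,R'$ as above, is at most $ne^\epsilon\sqrt\chi$.*

*Proof.* The probability of a transcript is a product of one factor per user. So under a fixed population, the users remain independent given the transcript.

Consider one user. Let $g_m(y)$ be the probability that, holding $y$, they give their replies in the transcript and then reply $m$. Their next reply has law $g_m(P)/\sum_{m'}g_{m'}(P)$. The distance between the two laws is at most
$$\frac{\sum_m|g_m(P)-g_m(P')|}{\sum_m\min_yg_m(y)}.$$
By Lemma C.1 and privacy,
$$\mathbb E|g_m(P)-g_m(P')|\le\sqrt\chi\,\max_yg_m(y)\le e^\epsilon\sqrt\chi\,\min_yg_m(y).$$
Summing over the users proves the lemma. □

Our hard populations have the following form. The population $P$ is the law of $z+v+w$, where $v$ is uniform on $V_s$, and $w$ is drawn independently from a distribution on $\mathbb F_2^{S_s}$ that is chosen independently of $z$. We call all the random choices that define $P$ the *instance*.

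Let $U_j$ be uniform on $z+V_{j-1}+\mathbb F_2^{S_j}$. It is determined by $\mathcal F_j$. The *simulated run* generates each round $j\le s$ from the conditional law that the round would have under $U_j$, given the transcript so far. After $j$ rounds, its transcript depends on the instance only through $\mathcal F_j$.

**Lemma C.3.** *Let $\kappa=\log k$. Let $a\ge2$ and $\theta\ge2\log(96r/\eta)$ be integers, and set*
$$\theta_j=\theta a^{s-j},\qquad m_j=\lceil\kappa\rceil2^{\theta_j},\qquad t_j=\lfloor\kappa/(4r\theta_j)\rfloor.$$
*Suppose $m_0\le L$ and $t_1\ge1$. Then $|V_s|\le\sqrt k$. Further, the joint laws of the instance and the first $s$ rounds, in the real and simulated runs, are within total variation distance $s\,ne^\epsilon k^{-a/(64r)}$.*

*Proof.* Since $t_j\ge t_1\ge1$, we have $t_j\ge\kappa/(8r\theta_j)$. So $6m_j/t_j\le96r\theta_j2^{\theta_j}\le2^{2\theta_j}$. Hence $\log|C_j|\le2\theta_jt_j\le\kappa/(2r)$, which bounds $|V_s|$.

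For round $j$, condition on $\mathcal F_{j-1}$ and the simulated transcript so far. Given $\mathcal F_{j-1}$, that transcript is independent of the rest of the instance. Apply Lemma C.2 at level $j-1$ with $P'=U_j$. Then $R'$ is uniform on $\mathbb F_2^{S_j}$, while $R$ is supported on $\mathbb F_2^{S_j}$ and is invariant under shifts by $C_j$. Thus $|\hat R(W)-\hat R'(W)|$ is at most $1$, and vanishes unless $|W\cap S_j|\ge t_j$.

For $|W|=d$, this last event has probability at most $\binom d{t_j}(m_j/m_{j-1})^{t_j}$. Also $\binom d{t_j}\eta^{t_j}\mu^d\le1$, by the binomial theorem. Therefore
$$\chi\le\Big(\frac{m_j}{\eta\,m_{j-1}}\Big)^{t_j}\le2^{-(a-3/2)\theta_jt_j}\le2^{-a\theta_jt_j/4}\le k^{-a/(32r)}.$$
Couple the two runs round by round, and sum the bounds from Lemma C.2. □

*Proof of Theorem 5.1.* First let the population be a single word. Changing the data of all users changes the probability of any event by a factor of at most $e^{\epsilon n}$. So on any fixed dataset, each of the $2^L$ words appears in a list of size at most $k^2$ with probability at least $\frac23e^{-\epsilon n}$. This gives $\epsilon n\ge(L-2\kappa-1)\ln2\ge L/4$, using $L\ge\kappa^2\ge36$.

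For the second bound, take $s=r$ and
$$\theta=\lceil2\log(96r/\eta)\rceil,\qquad a=\left\lfloor\big(\log(L/\lceil\kappa\rceil)/\theta\big)^{1/r}\right\rfloor.$$
Then $m_0\le L$. We have $\log(L/\lceil\kappa\rceil)\ge(\log L)/3$, and $(3\theta)^{1/r}$ is bounded in terms of $\eta$. So for a small enough $c$, the hypothesis gives $a\ge64c(\log L)^{1/r}\ge2$. It suffices to show that $2rne^\epsilon\ge k^{a/(64r)}$.

If $t_1=0$, then $a\kappa<4r\theta_0\le4r\log L$. In that case $k^{a/(64r)}\le L^{1/16}\le L/4\le\epsilon n$, and we are done.

Otherwise, let $P$ be uniform on $z+V_r$. It has at most $\sqrt k$ words, and all are popular. In the simulated run, given $\mathcal F_r$, the list is independent of the characters of $z$ in $S_r$. Since $m_r\ge4\kappa$, a list of $k^2$ strings contains even one word of $P$ with probability at most $k^2|V_r|2^{-m_r}\le1/6$. The real run succeeds with probability at least $2/3$. By Lemma C.3, $rne^\epsilon k^{-a/(64r)}\ge1/2$. □

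*Proof of Theorem 5.2.* Let $k=L$, $\kappa=\log L$ and $s=r-1$, with $L$ large. If $r=1$, take $m_0=L$, so that there are no codes. If $r\ge2$, use the parameters of Lemma C.3 with
$$\theta=\lceil2\log\kappa\rceil,\qquad a=\left\lfloor\big(\log(L/\lceil\kappa\rceil)/\theta\big)^{1/s}\right\rfloor=\Theta\big((\kappa/\log\kappa)^{1/s}\big).$$
Its hypotheses hold because $\theta_1\le\kappa/a$ and $a,\theta\to\infty$. In this case $m_s\ge\kappa^3$.

In both cases $\dim V_s\le\kappa/2$. Remove from $S_s$ a set of $\dim V_s$ positions that determine the elements of $V_s$. The remaining set $J$ satisfies $|J|\ge m_s/2$ and $V_s\cap\mathbb F_2^J=\{0\}$.

By [5], for $2^{-m}\le\gamma\le1/3$, a polynomial that approximates OR on $m$ bits within $\gamma$ has degree $\Omega(\sqrt{m\log(1/\gamma)})$. Take $m=|J|$ and $\gamma=2/\sqrt L$. Linear programming duality gives a function $\psi$ on $\mathbb F_2^J$ with $\sum|\psi|=1$ and $\psi(0)\ge\gamma$, orthogonal to all polynomials of degree below some $d=\Omega(\sqrt{m_s\kappa})$.

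Let $R_1$ and $R_0$ be twice the positive and negative parts of $\psi$. They are probability distributions, and $\hat R_1(W)=\hat R_0(W)$ for $|W|<d$. Draw a uniform bit $b$. Let $P_b$ be the law of $z+v+w$, with $v$ uniform on $V_s$ and $w$ drawn from $R_b$. Then
$$P_1(z)-P_0(z)=\frac{R_1(0)-R_0(0)}{|V_s|}\ge\frac4L.$$
So an accurate histogram, together with $z$ and $S_1,\dots,S_s$, determines $b$.

Extend the simulated run by generating round $r$ under $P_0$. Lemma C.2 applies at level $s$, with $\chi\le4\mu^d$. The bit $b$ is independent of the simulated transcript, $z$ and the sets $S_j$, taken together. The real run lets us guess $b$ with probability at least $2/3$, so
$$ne^\epsilon\left(s\,L^{-a/(64r)}+2\mu^{d/2}\right)\ge\tfrac16.$$
For $r=1$, the first term is absent and $d=\Omega(\sqrt{L\log L})$. For $r\ge2$, we have $d=\Omega(\kappa^2)$ and $a\le\kappa$, so $n\ge L^{\Omega(a)}$. □
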